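# A square-root fuel law for a satellite-mounted space manipulator tracking within a per-axis tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much fuel a causal controller needs to keep a fully actuated space manipulator within a small per-axis tolerance $\Phi$, when the payload and a bounded disturbance are unknown. The benchmark is the least mean fuel rate $F^*$ of a clairvoyant input that knows both and obeys the same tolerance. First, a controller is built from a terminal sliding variable and thrust doublets of adaptive size. Given a model of the unloaded robot, exact state measurements and a start on the reference, it never violates the tolerance, uses bounded thrust, and spends at most $C(F^*+\sqrt\Phi)^{1/2}$. Then, the square root is proved optimal for references whose feed-forward input is at most half the disturbance bound. For every level $f$ between a multiple of $\sqrt\Phi$ and $1$, each causal controller spends at least $c\sqrt f$ on some disturbance with $F^*\le f$, even if its tolerance is enlarged by a fixed factor below two. The constants are not optimized.

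## I. Introduction

A servicing satellite that has grasped an object must follow a planned motion with a prescribed accuracy and a limited supply of propellant [2]. The inertia of the object is poorly known, and so are the forces that will act on it. Many of these forces only make the system vibrate within the allowed error. Counteracting them wastes fuel, but a controller cannot tell in advance which ones they are.

Sliding mode control deals with such uncertainty by rejecting it. Non-singular terminal surfaces give convergence in finite time [3], boundary layers soften the switching action [5], and quaternion sliding variables avoid singular attitude coordinates [4]. Giordano and Cenedese [1] combine these tools for a space manipulator and adapt one gain per degree of freedom. In simulated attitude corrections, they report a torque integral 62.78% lower than that of an Euler-angle design. Such a comparison ranks two controllers, but does not tell how far either is from the least fuel that its accuracy requires.

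Other methods enforce the accuracy directly. Thruster limit cycles are optimized under a persistent disturbance in [6], a bang-bang law confines a perturbed double integrator in [7], and prescribed error bounds under limited actuation are studied in [8]. Comparison with a clairvoyant optimum is instead the subject of competitive analysis, which provides the closest earlier results. A constant ratio to that optimum is attainable for linear systems with quadratic cost and no hard constraint [9]. It is also attainable when a point must stay in moving convex sets and pays for the distance travelled [10], [11]. A spacecraft pays for changes of velocity under a hard constraint, so neither theory applies.

To our knowledge, the corresponding question for fuel has not been answered in this literature, even for one axis. The present work answers it for the tracking phase, under the assumptions of Section II and for a small per-axis tolerance $\Phi$. There are two contributions.

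*i)* A causal controller with bounded thrust meets exactly the same tolerance as the clairvoyant input, with mean fuel rate
$$F\le C\sqrt{F^*+\sqrt\Phi}.$$
It knows neither the payload nor $F^*$, and $C$ is independent of the duration (Theorem 2).

*ii)* The order of this bound is optimal at fuel levels above a multiple of $\sqrt\Phi$, for station keeping and for other references with a small feed-forward input (Theorem 3). Enlarging the tolerance by a fixed factor below two does not improve the order. Shrinking it by any fixed factor, as exact tracking does, forces a constant fuel rate even when $F^*=O(\sqrt\Phi)$.

## II. Assumptions and notation

The system is a rigid base carrying an arm with $n$ revolute joints. All its $N=6+n$ degrees of freedom are actuated. The configuration $x$ consists of the base position $p_b$, the base attitude quaternion $q_b$ and the joint angles $q$. The velocity is $\nu=(v_b,\omega_b,\dot q)$, with base velocities in the inertial frame. The subscript $d$ marks reference quantities.

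The identity matrix is $E$, with columns $E_i$. The symbol $\|\cdot\|$ denotes the sum of the absolute values of the entries of a vector or matrix, and $\|\cdot\|_\infty$ the largest of them. The function $\operatorname{sat}$ clips a number to $[-1,1]$.

**Assumption 1.** The unloaded robot is known and its state is measured exactly. The payload is rigidly grasped. Its $6\times6$ spatial inertia $\Lambda\succeq0$ is unknown, with a known bound on $\|\Lambda\|$.

**Assumption 2.** The reference is $C^2$ on a known interval $[0,T]$, $T\ge1$, with known bounds on $\nu_d$ and $\dot\nu_d$. The system starts with the reference configuration and velocity. The disturbance $d(t)$ is measurable and satisfies $\|d(t)\|_\infty\le D$, where $D>0$ is known.

Unless stated otherwise, the positive constants $C$ and $c$ depend only on the robot and on these bounds, and so does the meaning of "small $\Phi$". In particular, they do not depend on $T$, $\Lambda$, $d$ or $\Phi$.

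Write $q_b\otimes q_{b,d}^{-1}=(\eta,\epsilon)$, with the sign chosen so that $\eta\ge0$, as in [1], [4]. The tracking error and the mean fuel rate of an input $u$ are
$$e=(p_b-p_{b,d},\ 2\epsilon,\ q-q_d),\qquad F(u)=\frac1T\int_0^T\|u(t)\|\,dt .$$
Joint torques are therefore counted as fuel. An input *meets the tolerance* $\Phi$ if $\|e(t)\|_\infty\le\Phi$ on $[0,T]$. For given $\Lambda$ and $d$, the clairvoyant rate is
$$F^*=\inf\{F(u):\ u\text{ is integrable and meets the tolerance }\Phi\}.$$
Neither causality nor a thrust bound is imposed in this infimum.

## III. Dynamical model

The equations of motion have the form [1], [2]
$$M(x)\dot\nu+\mathcal C(x,\nu)=u+d,\qquad M=M_0+J^T\Lambda J. \tag{1}$$
Here $M_0\succ0$ is the inertia of the unloaded robot, $\mathcal C$ is quadratic in $\nu$, and $J(x)$ maps $\nu$ to the body twist of the end effector. Since the base is free, $J$ has full row rank. The coefficients are smooth, independent of $p_b$ and periodic in $q$, so the estimates below are uniform in the configuration.

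The attitude error obeys
$$2\dot\epsilon=\eta(\omega_b-\omega_{b,d})+(\omega_b+\omega_{b,d})\times\epsilon .$$
For small $e$ this gives $\dot e=K_1(e)\nu-K_2(e)\nu_d$, where $K_1,K_2$ are smooth and equal $E$ at $e=0$. Let $M_d=M(x_d)$, and let $u_d=M_d\dot\nu_d+\mathcal C(x_d,\nu_d)$ be the feed-forward input. Differentiating and using (1),
$$\ddot e=M_d^{-1}(u+d-u_d)+r,\qquad \|r\|\le C\big(\|e\|(1+\|u\|)+\|\dot e\|+\|\dot e\|^2\big). \tag{2}$$

**Lemma 1.** *Let $\Phi$ be small and $\|e\|_\infty\le2\Phi$ on $[0,t]$. Let $\langle f\rangle$ denote either the mean or the essential supremum of $\|f\|$ on $[0,t]$. In both cases,*
$$\langle r\rangle\le C\sqrt\Phi\,(1+\langle u\rangle).$$

*Proof.* Assume $\langle u\rangle<\infty$, so that $\langle\ddot e\rangle<\infty$. We first show that
$$\langle\|\dot e\|^2\rangle\le C\Phi\langle\ddot e\rangle. \tag{3}$$
For the mean, use $\int_0^t\dot e_i^2=e_i(t)\dot e_i(t)-\int_0^te_i\ddot e_i$ and $|\dot e_i(t)|\le\int_0^t|\ddot e_i|$. For the supremum, extend $e$ by zero to negative times. Taylor's formula gives $|\dot e_i|\le4\Phi/\tau+\tau\langle\ddot e\rangle/2$ for all $\tau>0$, and optimizing $\tau$ yields (3).

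By (2), $\langle\ddot e\rangle\le C(1+\langle u\rangle+\langle\|\dot e\|^2\rangle)$. For small $\Phi$, (3) then gives $\langle\|\dot e\|^2\rangle\le C\Phi(1+\langle u\rangle)$. Substitute this and $\langle\dot e\rangle\le\langle\|\dot e\|^2\rangle^{1/2}$ in (2). ∎

## IV. Terminal sliding control with adaptive doublets

The controller is first designed for a normalized system with tolerance $1$ on an interval $[0,L]$, $L\ge1$:
$$\ddot e=G(t)a+g(t),\qquad \|g\|_\infty\le1,\qquad \|G-E\|_\infty\le\mu. \tag{4}$$
The input is $a\in\mathbb R^N$. The matrix $G$ is absolutely continuous, and both $G$ and $g$ are unknown. Initially $\|e\|_\infty\le1/2$ and $\|\dot e\|_\infty\le1$. We fix
$$U=2^{14},\qquad \theta=2^{-13},\qquad \mu=2^{-30}N^{-2}.$$
In Sections IV-A and IV-B, constants depend only on $N$.

### A. Sliding variable and thrust doublets

Time is divided into *phases*, each with a parameter $\rho\ge128$ that is specified in Section IV-B. Every axis runs the same law, so the axis index is omitted. The sliding variable is
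$$s=e+\frac2U\,\dot e\,|\dot e| .$$
It is the terminal variable of [1], [3] at the limiting exponent $2$, where its level sets are the classical braking parabolas.

A *doublet* is fired whenever $|s|=1$ and none is in progress on that axis. At the firing time let $\sigma=\operatorname{sgn}s$ and $v_0=|\dot e|$, and proceed as follows.

1. Reset the counter $H$ of the axis to zero if this is its first doublet of the phase, if $\sigma$ differs from the sign of its previous doublet, or if $H\ge1/(4\theta)$.
2. Choose the size and half-duration
$$h=\max\{\rho^{-2},\ \theta H,\ 64v_0^2/U\},\qquad \tau=\sqrt{h/U}. \tag{5}$$
3. Apply $a^{\rm p}=-\sigma U$ for a time $\tau$, and then $a^{\rm p}=\sigma U$ for a time $\tau$. During both halves, also apply the constant trim
$$a^{\rm t}=-\sigma\,\frac{\sqrt{H+h}-\sqrt H}{2\tau\rho}. \tag{6}$$
4. Replace $H$ by $H+h$.

Outside doublets, $a^{\rm p}=a^{\rm t}=0$. Put $\xi(t)=\int_0^ta^{\rm p}$ and $v=\dot e-\xi$. The complete input is
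$$a=a^{\rm p}+a^{\rm t}+a^{\rm r},\qquad a^{\rm r}=-3\operatorname{sat}\big(v-6\operatorname{sat}(v/6)\big). \tag{7}$$

The velocity $\xi$ vanishes outside doublets. Over one doublet it has constant sign and integral $-\sigma h$. Thus the first term of (7) shifts the position by $h$ at a fuel cost of $2\sqrt{Uh}$. The second term slowly corrects the drift velocity, and the third is a rate limiter.

Because the cost of a shift is concave in $h$, many small shifts are wasteful. For this reason (5) enlarges the steps while their sign persists, an idea taken from adaptive delta modulation [12].

**Lemma 2.** *Under (4)–(7), every axis satisfies*
$$|e|\le1,\qquad |v|\le7,\qquad |\xi|\le64,\qquad |a|\le U+4 .$$
*Every doublet has $h\le1/4$, and $\sigma e\ge1-2h$ throughout it. If the next doublet on the same axis has the opposite sign, then $h=\max\{\rho^{-2},\theta H\}$.*

*Proof.* By (6), $|a^{\rm t}|\le\sqrt U/(2\rho)\le1$, so $|a|\le U+4$. The coupling term $(G-E)a$ has entries at most $N\mu(U+4)\le1$. Hence $|\dot v-a^{\rm r}|\le3$. It follows that $|\dot v|\le6$ and that $|v|\le7$ is invariant.

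At a firing time $\xi=0$, so $v_0\le7$. All three terms in (5) are then at most $1/4$, and $|\xi|\le\sqrt{Uh}\le64$. Each doublet lasts at least $2/(\rho\sqrt U)$, so firings do not accumulate within a phase.

Suppose that $|e|<1$ and $|s|<1$ at the start of an interval without doublets, as holds at time zero. The error cannot reach $\pm1$ without $|s|$ reaching $1$. At the next firing we therefore have $|e|\le1$, and thus $\sigma\dot e\ge0$.

Take $\sigma=1$ and measure time from the firing, so that $e(0)=1-2v_0^2/U$. Direct integration gives $Ut^2/4\le-\int_0^t\xi\le h$ on $[0,2\tau]$. Therefore
$$e(t)\le1-\frac{2v_0^2}U+v_0t+3t^2-\frac{Ut^2}4\le1-\frac{2v_0^2}U+v_0t-\frac{Ut^2}8\le1 .$$
By (5), $v_0\le U\tau/8$. This gives $2v_0^2/U\le h/32$ and $2v_0\tau\le h/4$, while $12\tau^2\le h/32$. So $e\ge1-2h$ during the doublet, and $e(2\tau)\le1-h/2$.

Moreover, $|\dot e(2\tau)-v_0|\le12\tau$. Hence $|\dot e(2\tau)|\le U\tau/4$ and $|s-e|\le h/8$ at that time. The doublet thus ends with $|e|<1$ and $|s|<1$, and induction proves $|e|\le1$.

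Finally, suppose $h=64v_0^2/U$. The doublet then ends within $2h=v_0^2/128$ of $e=1$, with $\dot e\ge v_0(1-96/U)$. Since $|\ddot e|\le6$ between doublets, stopping would take a distance of at least $v_0^2/13$. The next doublet, if there is one, therefore has the same sign. ∎

### B. Fuel analysis and adaptive law

A *comparison motion* is any $e^*$ on $[0,L]$ with
$$\|e^*\|_\infty\le1,\qquad \ddot e^*=g+b,\qquad b\ \text{integrable}.$$
It appears only in the analysis. Define
$$B=1+\int_0^L\big(\|b\|+\|\dot G\|\big)\,dt .$$

**Lemma 3.** *There is a constant $C_1$ such that, for every comparison motion, the fuel $\int\|a\|\,dt$ spent in a phase with parameter $\rho$ is at most $C_1(\rho B+L/\rho)$.*

*Proof.* Call a doublet *inner* if it starts and ends in the phase. At most two other doublets per axis meet the phase.

On each axis, the resets of $H$ divide the inner doublets into *runs* $k=1,\dots,K$. Run $k$ has a sign $\sigma_k$ and a total size $H_k\le1/(4\theta)+1/4$. It is *full* if $H_k\ge1/(4\theta)$. Let $T_k$ be the end of its last doublet. Let $T_0$ be the start of the phase, or the end of the doublet then in progress. Put $I_k=[T_{k-1},T_k]$, with length $\ell_k$. By (6), the trim has constant sign on $I_k$, and
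$$\int_{I_k}a^{\rm t}=-\sigma_k\Delta_k,\qquad \Delta_k=\sqrt{H_k}/\rho\le1/2 .$$

Let $S=\sum\sqrt{H_k}$ over all runs on all axes, and $\Pi=\sum\sqrt h$ over all doublets meeting the phase. Since $h\ge\theta H$, we have $\sqrt{H+h}-\sqrt H\ge\sqrt{\theta h}/3$. Telescoping within each run gives
$$\Pi\le3S/\sqrt\theta+N. \tag{8}$$
The main task is to bound $S$.

*Step 1: the drift velocity.* Define the vectors $z=e-e^*$ and $w=\dot z-G\xi$. Then $\|z\|_\infty\le2$ and
$$\dot w=G(a^{\rm t}+a^{\rm r})-\dot G\xi-b,\qquad |w_i-v_i+\dot e_i^*|\le64N\mu\le1. \tag{9}$$
On any unit interval $I\subset[0,L]$, the mean of $\dot e_i^*$ has modulus at most $2$. Hence $|\dot e_i^*|\le3+\int_I|b_i|$ on $I$. In particular, $\|w\|\le CB$ at all times.

Let $Z_i$ be the set of times at which $|\dot e_i^*|>4$. Every unit interval meeting $Z_i$ has $\int_I|b_i|>1$. Covering $[0,L]$ by unit intervals with overlap at most two gives $\sum_i|Z_i|\le2B$.

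Let $\tilde a_i$ equal $a_i^{\rm r}$ outside $Z_i$ and zero on $Z_i$. If $\tilde a_i\ne0$, then $|v_i|>6$ and $|w_i-v_i|\le5$. Thus $\tilde a_i$ acts only when $|w_i|>1$, and its sign is opposite to that of $w_i$.

Within the phase, write the first equation of (9) as
$$\dot w=a^{\rm t}_{\rm in}+\tilde a+\beta, \tag{10}$$
where $a^{\rm t}_{\rm in}$ is the trim of the inner doublets. The remainder $\beta$ consists of $-b-\dot G\xi+(G-E)(a^{\rm t}+a^{\rm r})$, the other trims, and the limiter on the sets $Z_i$. Put $R=\int\|\tilde a\|$ and $V=\int\|\beta\|$, both over the phase. Then
$$V\le CB+N\mu\,(R+S/\rho). \tag{11}$$

*Step 2: good and bad runs.* Call a run on axis $i$ *good* if $\sigma_kw_i>0$ throughout $I_k$, and *bad* otherwise. Split $S=S_{\rm g}+S_{\rm b}$ accordingly. The trim of a good run decreases $|w_i|$ by $\Delta_k$, and that of a bad run increases it by at most $\Delta_k$. Integrating the derivative of $\|w\|$ gives
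$$S_{\rm g}/\rho+R\le CB+S_{\rm b}/\rho+V. \tag{12}$$
Combining (11) and (12),
$$V\le CB+4N\mu S/\rho,\qquad S\le2S_{\rm b}+\rho V+C\rho B. \tag{13}$$

*Step 3: overshoot and duration of runs.* Fix an axis $i$ and let $1\le k<K$. We claim that
$$\max\{-\sigma_kz_i(T_k),\ \sigma_{k+1}z_i(T_k)\}\le o_k:=2\rho^{-2}+8\theta H_k,\qquad \ell_k+\ell_{k+1}\ge\tfrac17. \tag{14}$$

If run $k$ is full, then $o_k\ge2\ge|z_i|$. Integrating $\dot e_i=v_i+\xi_i$ over $I_k$ gives $H_k\le2+7\ell_k$, which proves the second inequality.

Otherwise $\sigma_{k+1}=-\sigma_k$. By Lemma 2, the last doublet of run $k$ has $h\le\rho^{-2}+\theta H_k$ and ends with $\sigma_ke_i\ge1-2h$. Since $\sigma_ke_i^*\le1$, the first inequality follows. Before the next firing, $e_i$ must travel a distance of at least $1$ at speed at most $7$. This proves (14).

Set $o_0=o_K=2$, which bounds $|z_i|$ at the two ends. By (14), $K\le14L+1$. Since $\sqrt{8\theta}=1/32$,
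$$\sum_{\text{axes}}\ \sum_{k=0}^K\sqrt{o_k}\le S/32+C(1+L/\rho). \tag{15}$$

The displacement caused by coupling during $I_k$ is at most $\chi_k=\mu\int_{I_k}\|\xi\|$. A doublet on any axis lasts at most $1/128$, so by (14) it overlaps at most three of the intervals $I_k$. It contributes at most $\mu h$ to each of the corresponding $\chi_k$. Subadditivity of the square root and (8) give
$$\sum_{\text{axes}}\ \sum_{k=1}^K\sqrt{\chi_k}\le3N\sqrt\mu\,\Pi\le S/32+C. \tag{16}$$

*Step 4: the size of a bad run.* Put $\beta_k=\int_{I_k}|\beta_i|$. We claim that every bad run satisfies
$$\sqrt{H_k}\le2\big(\sqrt{o_{k-1}}+\sqrt{o_k}+\sqrt{\chi_k}\big)+2\ell_k/\rho+\rho\beta_k. \tag{17}$$
If $\beta_k\ge1/2$, this follows from $\sqrt{H_k}\le\rho/2$.

Let $\beta_k<1/2$. Since $\tilde a_i$ vanishes when $|w_i|\le1$, (10) shows that $\operatorname{sat}(w_i)$ varies by at most $\Delta_k+\beta_k<1$ on $I_k$. The run is bad, so $\sigma_kw_i\le0$ somewhere on $I_k$. Hence $\sigma_kw_i\le\Delta_k+\beta_k$ everywhere on $I_k$.

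Now integrate $\dot z=w+\xi+(G-E)\xi$ over $I_k$. Using $\int_{I_k}\xi_i=-\sigma_kH_k$ and (14),
$$H_k\le o_{k-1}+o_k+\chi_k+\ell_k(\Delta_k+\beta_k).$$
Take square roots and use
$$\sqrt{\ell_k\Delta_k}\le\frac{\ell_k}{2\rho}+\frac{\sqrt{H_k}}2,\qquad \sqrt{\ell_k\beta_k}\le\frac{\ell_k}{2\rho}+\frac{\rho\beta_k}2 .$$
This proves (17).

*Step 5: summation.* By (15)–(17),
$$S_{\rm b}\le\tfrac3{16}S+\rho V+C(1+L/\rho).$$
Then (13) gives $S\le(\tfrac38+12N\mu)S+C(\rho B+L/\rho)$. The coefficient of $S$ on the right is below $1/2$, so $S\le C(\rho B+L/\rho)$.

The three terms of (7) spend at most $2\sqrt U\,\Pi$, $S/\rho+2N$ and $R+6B$, respectively. By (8), (12) and (13), each is at most $C(\rho B+L/\rho)$. ∎

The best value of $\rho$ depends on the unknown $B$. It is found from the fuel already spent, by the standard doubling device [13]. Phase $j=0,1,\dots$ uses
$$\rho_j=\max\{128,\ 2^{-j}\sqrt L\}, \tag{18}$$
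and ends when the fuel spent in it reaches $2C_12^j\sqrt L$. Since $a$ is bounded, there are finitely many phases.

**Theorem 1.** *For system (4), the controller (5)–(7) with the adaptive law (18) guarantees $\|e\|_\infty\le1$ and $\|a\|_\infty\le U+4$. For every comparison motion,*
$$\int_0^L\|a\|\,dt\le C\sqrt{BL}.$$

*Proof.* The first two bounds are in Lemma 2. If $B\ge L$, the fuel bound follows from the bound on $a$. Let $B<L$.

If phase $j$ is completed, Lemma 3 and $L/\rho_j\le2^j\sqrt L$ imply $\rho_jB\ge2^j\sqrt L$. By (18), either $4^j\le B$ or $2^j\sqrt L\le128B$. In both cases $2^j\sqrt L\le128\sqrt{BL}$.

The allowances double from one phase to the next. The total fuel is therefore at most four times the allowance of the last completed phase, or at most $2C_1\sqrt L$ if none is completed. ∎

### C. Control design for the space manipulator

The manipulator is brought to the form (4) by a short identification of the payload. For $i=1,\dots,N$ in turn, the input $U_0E_i$ is applied for a time $\Phi$, where $U_0\ge1$ is a constant. The resulting increment of $\dot e$, divided by $U_0\Phi$, is the $i$-th column of a matrix $\hat A$. With $J^+$ the pseudoinverse of $J(x_d(0))$, define
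$$\hat\Lambda=(J^+)^T\big(\hat A^{-1}-M_0(x_d(0))\big)J^+,\qquad \hat M(t)=\big(M_0+J^T\hat\Lambda J\big)(x_d(t)). \tag{19}$$

Let $\bar D-1$ be a known bound on $\|M_d^{-1}(d-u_d)\|_\infty$ over all admissible data. After the identification, errors are measured in units of $\Phi$ and time in units of $t_u=\sqrt{\Phi/\bar D}$. The input is
$$u=\bar D\,\hat M(t)\,a, \tag{20}$$
where $a$ is the input of Theorem 1 with $L=(T-N\Phi)/t_u$.

**Theorem 2.** *Under Assumptions 1 and 2, there are constants $U_0$ and $C$ such that, for small $\Phi$ and every admissible payload and disturbance, the controller (19)–(20) satisfies*
$$\|e(t)\|_\infty\le\Phi,\qquad \|u(t)\|\le C,\qquad F(u)\le C\sqrt{F^*+\sqrt\Phi}.$$

*Proof.* Consider first the maximal initial interval on which $\|e\|_\infty\le2\Phi$. By (2) and Lemma 1, the acceleration is bounded during the identification. That stage thus ends with $\dot e=O(\Phi)$ and $e=O(\Phi^2)$, and it gives
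$$\|\hat A-M_d(0)^{-1}\|\le C(U_0^{-1}+\sqrt\Phi),$$
with $C$ independent of $U_0$.

Since $J(x_d(0))J^+=E$, formula (19) returns $\Lambda$ when $\hat A$ is exact. For large $U_0$ and small $\Phi$, the same estimate therefore holds for $\hat\Lambda-\Lambda$, and for $\hat M-M_d$ uniformly in time. Fix $U_0$ so large that, for small $\Phi$, the matrix $G=M_d^{-1}\hat M$ satisfies $\|G-E\|_\infty\le\mu$. Its total variation is at most $CT$.

The input (20) is bounded by construction, so Lemma 1 gives $\|r\|\le C\sqrt\Phi\le1$. In the normalized units, (2) becomes (4) with
$$g=\big(M_d^{-1}(d-u_d)+r\big)/\bar D ,$$
and the initial conditions of (4) hold for small $\Phi$. Lemma 2 yields $\|e\|_\infty\le\Phi$ and a bounded velocity. Hence the interval under consideration is all of $[0,T]$.

Now choose $u^*$ meeting the tolerance with $F(u^*)\le F^*+\sqrt\Phi$, and let $r^*$ be its remainder in (2). Its normalized error is a comparison motion, with
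$$b=\big(M_d^{-1}u^*+r^*-r\big)/\bar D .$$
Lemma 1 for the mean gives $B\le CT(F^*+\sqrt\Phi)/\sqrt\Phi$, while $L\le CT/\sqrt\Phi$. By Theorem 1,
$$TF(u)\le NU_0\Phi+Ct_u\sqrt{BL}\le CT\sqrt{F^*+\sqrt\Phi}.\qquad ∎$$

## V. Optimality and discussion

In this section a *causal controller* is any rule whose input up to time $t$ depends only on the disturbance up to time $t$ and on independent random choices. It may know the payload and the level $f$ below, and its thrust need not be bounded. For a randomized controller, $F$ denotes the expected rate and tolerances must hold almost surely.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose $\|u_d\|_\infty\le D/2$, as in station keeping. Fix $0<\lambda<2$. There are $c,C_0,\Phi_0>0$, which may also depend on $\lambda$, with the following property. Let $\Phi\le\Phi_0$, and let a causal controller meet the tolerance $\lambda\Phi$ for every admissible disturbance. Then, with $F^*$ defined at tolerance $\Phi$:*

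*(a) for every $f\in[C_0\sqrt\Phi,1]$, some disturbance has $F^*\le f$ and $F\ge c\sqrt f$;*

*(b) if $\lambda<1$, some disturbance has $F^*\le C_0\sqrt\Phi$ and $F\ge c$.*

*Proof.* For a scalar function $y$ with $y(0)=\dot y(0)=0$, take $d=u_d+M_dE_1\ddot y$. Then (2) reads
$$\ddot e=E_1\ddot y+M_d^{-1}u+r. \tag{21}$$
All transitions below use the profile $3t^2-2t^3$ on $[0,1]$, suitably scaled. Fix $\tau=C_2\sqrt\Phi$, with $C_2$ so large that a transition of height $2\Phi$ in time $\tau$ gives an admissible disturbance.

*(a)* Let $\ell=C_3\tau/\sqrt f$, with $C_3\ge1$. Fill $[0,T]$ with episodes of length $2\ell+2\tau$, and put $y=0$ on the leftover interval. Since $\ell=O(\Phi^{1/4})$, there are at least $T/(8\ell)$ episodes. Each has an independent uniform sign $\sigma$. Within it, $y$ stays at zero for a time $\ell$, moves to $2\sigma\Phi$ in time $\tau$, returns in time $\tau$, and stays at zero for a time $\ell$.

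A clairvoyant input can prepare for this excursion. Let $\zeta^*$ move from $0$ to $-\sigma\Phi$ during the first quiet interval, remain there during the excursion, and return during the second quiet interval. Then $e^*=(y+\zeta^*)E_1$ meets the tolerance $\Phi$. Its velocity and acceleration are bounded, so by full actuation it is produced by a bounded input $u^*$.

By (21), $u^*=M_d(E_1\ddot\zeta^*-r^*)$. Lemma 1 gives
$$F^*\le C(\Phi/\ell^2+\sqrt\Phi)\le f$$
for every choice of signs, provided $C_3$ and $C_0$ are large.

For the causal controller, put $\zeta=e_1-y$ and let $t_0$ be the start of an excursion. The quantity $\zeta(t_0)+\tau\dot\zeta(t_0)$ is independent of $\sigma$, so its product with $\sigma$ is nonnegative with probability at least $1/2$. The tolerance requires $\sigma\zeta(t_0+\tau)\le-(2-\lambda)\Phi$. On that event, Taylor's formula gives
$$\int_{t_0}^{t_0+\tau}|\ddot\zeta|\,dt\ge(2-\lambda)\Phi/\tau .$$
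Summing over episodes, the expected time average of $|\ddot\zeta|$ is at least $(2-\lambda)\Phi/(16\ell\tau)=c\sqrt f$.

By (21) and Lemma 1, this time average is at most $C(F(u)+\sqrt\Phi)$. The term $\sqrt\Phi$ is negligible against $\sqrt f$ for small $\Phi$. Hence some choice of signs has $F\ge c\sqrt f$, after reducing $c$.

*(b)* Repeat the construction with $\ell=0$, excursions of height $\sigma\Phi$, and $\zeta^*=0$. Then $F^*\le C\sqrt\Phi$. There are at least $T/(4\tau)$ excursions, and each forces $\int|\ddot\zeta|\ge(1-\lambda)\Phi/\tau$ with probability at least $1/2$. The expected time average of $|\ddot\zeta|$ is at least $(1-\lambda)/(8C_2^2)$, and the conclusion follows as before. ∎

Theorems 2 and 3 can be read together. Let $\mathcal F_\lambda(f)$ be the best worst-case rate over disturbances with $F^*\le f$, among causal controllers that always meet the tolerance $\lambda\Phi$. Under the hypotheses of Theorem 3, and for $C_0\sqrt\Phi\le f\le1$,
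$$\mathcal F_\lambda(f)\asymp\begin{cases}1,&0<\lambda<1,\\ \sqrt f,&1\le\lambda<2,\end{cases}$$
where $\asymp$ means equality up to factors independent of $f$, $\Phi$ and $T$. The upper bound for $\lambda<1$ is the thrust bound of Theorem 2 at tolerance $\lambda\Phi$. The transition occurs at equal tolerances, and Theorem 2 shows that the endpoint $\lambda=1$ lies on the favourable side. Unlike in [9]–[11], no bounded ratio between $F$ and $F^*$ is possible as $\Phi\to0$.

The physical meaning is clearest for one axis of known mass, $m\ddot e=u+d$, starting from $e=\dot e=0$. For any $\Phi>0$ and $T\ge\sqrt{m\Phi/D}$, Theorem 1 with $G=1$ and time unit $\sqrt{m\Phi/D}$ gives
$$F\le C\sqrt{D\,\Big(F^*+\frac{\sqrt{mD\Phi}}T\Big)},$$
with an absolute constant $C$. Over a long operation, the bound is a constant times the geometric mean of the clairvoyant rate $F^*$ and the worst-case cancellation rate $D$.

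No linear controller has this property. If one meets the tolerance $\Phi$, construction (b) with excursions of height $2\Phi$ makes it spend at least $cD$. Halving that disturbance only halves its fuel, while the uncontrolled motion now meets the tolerance, so that $F^*=0$.

These results determine orders of magnitude. The constants, including the thrust bound and the required identification accuracy, were chosen to keep the proof short and are far too conservative to serve as design values.

## VI. Conclusion

The fuel needed by a fully actuated space manipulator with an unknown payload has been compared with the clairvoyant optimum at the same small per-axis tolerance. With exact measurements and a start on the reference, a terminal sliding variable and adaptive doublets achieve a square-root bound with bounded thrust. For references with a small feed-forward input, no causal controller improves its order at fuel levels above a multiple of $\sqrt\Phi$. Curved tolerance sets, measurement noise and the best constants are not treated here.
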